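# SECOND-ORDER NECESSARY CONDITIONS FOR DEGENERATE OPTIMIZATION PROBLEMS: EXACT MULTIPLIERS WITHOUT 2-REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gfrerer's second-order multiplier rule for degenerate problems with a closed convex constraint set depends on a compactness assumption attached to a critical direction. We extend the rule in arbitrary Banach spaces. We then replace the assumption when the data are $C^2$, the image space is Asplund, and the derivatives near the reference point are strictly singular on a separable Hilbert space of variations. In this class a direction-independent non-degeneracy condition on the convex hull of the values of the second derivative suffices, and the multiplier also satisfies a Legendre condition. If the whole domain is a Hilbert space and the non-degeneracy condition fails on it, a higher-order perturbation makes the point a strict local minimizer, so that no second-order test can reject it. For equality constraints from $\ell^2$ into a space with separable dual, the rule holds for all $C^2$ problems satisfying our condition if and only if that space contains no copy of $\ell^2$.

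**Key words.** Second-order optimality conditions, abstract constraints, degenerate problems, Legendre condition, strictly singular operators.

**AMS subject classifications.** 49K27, 90C29, 90C30, 46B20

## 1. Introduction

We study optimization problems whose feasible set is described by an inclusion
$$g(x)\in K, \tag{1.1}$$
with $g$ acting between real Banach spaces $X$ and $V$, and $K\subset V$ closed and convex. The classical second-order conditions at a feasible point $\bar x$ are designed for the case
$$\operatorname{int}(g'(\bar x)X-K)\neq\emptyset. \tag{1.2}$$
Without (1.2) the point is called degenerate, and those conditions may hold for trivial reasons.

Two main methods are available at degenerate points. The first goes back to Avakov's 2-regularity [6] and linearizes the problem a second time along a critical direction. Arutyunov, Avakov and Izmailov [4] developed it for convex sets, and later work uses metric pseudo-regularity [7], [11], [12]. Our point of departure is Gfrerer's multiplier rule [10, Theorem 4.6], recalled as Theorem 2.2 below. It needs a compactness assumption, which in infinite dimensions is verified in [10] by a variant of 2-regularity. The second method, due to Arutyunov [2], [3], [5] and to Agrachev and Sarychev [1], bounds the index of the Hessian of the Lagrangian in terms of the corank. It needs no regular direction, but the bound is void at infinite corank.

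Some classes of problems escape both methods. Let $X$ be a Hilbert space, $K=\{0\}$, and $V=c_0$ or $\ell^p$ with $1<p<\infty$, $p\ne2$. Then the corank is always infinite, no direction is 2-regular, and Gfrerer's assumption is never satisfied (§5).

We first extend Gfrerer's rule in arbitrary Banach spaces (Theorem 4.1 and Corollary 4.2). Our main result, Theorem 4.5, concerns $C^2$ data with values in an Asplund space, whose derivatives are strictly singular on a separable Hilbert space $H\subset X$. This covers the class just described when $X$ is separable. It also covers problems on a separable Hilbert space with compact derivatives and a reflexive image space. The theorem gives Gfrerer's conclusion in every direction that he considers, together with a Legendre condition for the same multiplier. Its non-degeneracy hypothesis holds, for instance, if
$$\operatorname{int}\big(g'(\bar x)X+\operatorname{conv}\{g''(\bar x)(u,u):u\in H\}+F-K\big)\ne\emptyset \tag{1.3}$$
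for some finite dimensional subspace $F$.

Two results show that the hypotheses are sharp. For $H=X$, a point that violates the non-degeneracy hypothesis cannot be rejected by any second-order test (Theorem 4.6). For equality constraints from $\ell^2$ into a space with separable dual, the rule is valid exactly when that space contains no copy of $\ell^2$ (Theorem 5.2). We do not claim that our necessary conditions are sufficient. At finite corank the Legendre condition by itself is weaker than the known index bounds.

The proof combines Gfrerer's linearization along a direction with higher-order variations in the sense of Frankowska [8], [9]. The variations are oscillations, as in Nash's construction [15]. They are chosen almost in the kernel of the derivative, which adapts an idea from the index method. A separate argument, Lemma 4.4, prevents the resulting approximate multipliers from converging weak-$*$ to zero.

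As in [10], we allow vector objectives and consider
$$(P)\qquad L\text{-minimize } f(x)\quad\text{subject to } g(x)\in K,$$
where $f$ maps $X$ into a Banach space $U$ and $L\subset U$ is a closed convex cone with $\operatorname{int}L\ne\emptyset$. Fix a feasible point $\bar x$. It is a *local weak minimizer* if no feasible $x$ near $\bar x$ satisfies $f(x)-f(\bar x)\in-\operatorname{int}L$. It is a *strict local minimizer* if, moreover, no feasible $x\ne\bar x$ near $\bar x$ satisfies $f(x)-f(\bar x)\in-L$. Put
$$Y=U\times V,\qquad h(x)=(f(x)-f(\bar x),g(x)),\qquad C=(-L)\times K.$$
Throughout, $h$ is Fréchet differentiable at $\bar x$, and
$$A=h'(\bar x),\qquad \hat C=C-h(\bar x),\qquad \sigma(y^*)=\sup_{c\in\hat C}\langle y^*,c\rangle\ \ge0 .$$
The Fritz John multipliers form the set $\Lambda_{FJ}=\{y^*\ne0: A^*y^*=0,\ \sigma(y^*)=0\}$. We write $\mathcal B_Z$ and $\mathcal S_Z$ for the closed unit ball and the unit sphere of a space $Z$. The symbol $\vec t=(t_n)$ denotes a sequence of positive numbers tending to $0$. Statement numbers in [10] refer to its preprint version.

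## 2. Preliminaries

We recall the notions of [10] that we need. Let $(z_n)\subset X$ be bounded and $x_n=\bar x+t_nz_n$. Operators $A_n\in L(X,Y)$ *approximate $h$ at $(x_n)$* if there are $\gamma,R>0$ and $\eta_n\to0_+$ such that
$$\|h(x')-h(x)-A_n(x'-x)\|\le\big(\eta_nt_n+\gamma\max\{\|x-x_n\|,\|x'-x_n\|\}\big)\|x'-x\| \tag{2.1}$$
for all large $n$ and all $x,x'\in x_n+t_nR\mathcal B_X$. Given $z\in X$, we denote by $(h')'_{\vec t}(\bar x;z)$ the operator $B$, if one exists, for which $A+t_nB$ approximates $h$ at $(\bar x+t_nz)$. Further, let
$$h''_{\vec t}(\bar x;z)=\lim_{n\to\infty}2t_n^{-2}\big(h(\bar x+t_nz)-h(\bar x)-t_nAz\big).$$
If $h$ is $C^2$ near $\bar x$, these derivatives equal $h''(\bar x)(z,\cdot)$ and $h''(\bar x)(z,z)$. The compound tangent set, which originates with Penot [16], is
$$C''_{\vec t}(s)=\{y:\ \exists s_n\to s\text{ with } d(h(\bar x)+t_nAs_n+\tfrac12t_n^2y,\,C)=o(t_n^2)\}.$$
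It is empty unless $s$ is *critical*, that is, unless $As$ is tangent to $C$ at $h(\bar x)$.

**Definition 2.1.** The pair $(z,\vec t)$ is *admissible* if $B=(h')'_{\vec t}(\bar x;z)$ and $h''_{\vec t}(\bar x;z)$ exist and $h''_{\vec t}(\bar x;z)\in C''_{\vec t}(z)$. A *multiplier for* $(z,\vec t)$ is an element $\bar y^*\in\Lambda_{FJ}$ such that, for some $\bar\mu^*\in(\operatorname{Ker}A)^\perp$,
$$B^*\bar y^*+\bar\mu^*=0, \tag{2.2}$$
$$\langle\bar\mu^*,z-s\rangle+\tfrac12\langle\bar y^*,h''_{\vec t}(\bar x;z)-y\rangle\ge0\qquad\text{for all } s\in X,\ y\in C''_{\vec t}(s). \tag{2.3}$$

Gfrerer's compactness assumption reads as follows.

**(G)** Every sequence $(y_n^*)\subset\mathcal S_{Y^*}$ with $\sigma(y_n^*)+\|(A+t_nB)^*y_n^*\|=o(t_n)$ has a nonzero weak-$*$ accumulation point.

**Theorem 2.2** ([10, Theorem 4.6]). *Let $\bar x$ be a local weak minimizer, and suppose that near $\bar x$*
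$$\|h(x')-h(x)-A(x'-x)\|\le\mathrm{const}\cdot\max\{\|x-\bar x\|,\|x'-\bar x\|\}\,\|x'-x\|.$$
*Then every admissible pair $(z,\vec t)$ with $\|z\|=1$ that satisfies (G) has a multiplier.*

An operator is *strictly singular* if it is bounded below on no infinite dimensional subspace. We use two facts from [14, §§2.c, 2.e].

**(F1)** The strictly singular operators include the compact ones. They are stable under sums, norm limits, and composition with bounded operators. Between Hilbert spaces they are compact.

**(F2)** (Bessaga–Pełczyński.) If $Y^*$ contains a sequence of unit vectors whose sums over finite index sets are bounded, then $Y$ contains a copy of $\ell^1$.

A space is *Asplund* if its separable subspaces have separable duals. Reflexive spaces and $c_0$ are Asplund, and no Asplund space contains a copy of $\ell^1$.

## 3. A general necessary condition with oscillations

We allow steps of length $\tau$ that change $h$ by an amount of order $\tau^2$. The following notion measures what such steps can achieve.

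**Definition 3.1.** A function $\phi:\mathcal S_{Y^*}\to[0,\infty)$ is a *variation gauge* if there is $\kappa\ge0$ with the following property. For each $\epsilon>0$ there is $\delta>0$ such that, for all $x\in\bar x+\delta\mathcal B_X$ and $\tau\in(0,\delta]$, some convex set $W\subset\kappa\mathcal B_Y$ satisfies:

1. $\inf_{w\in W}\langle y^*,w\rangle\le-\phi(y^*)$ for all $y^*\in\mathcal S_{Y^*}$;
2. for each $w\in W$ there is $x'\in x+\tau\mathcal B_X$ with $\|h(x')-h(x)-\tau^2w\|\le\epsilon\tau^2$.

The zero function is always a variation gauge. For $\phi=0$ the next theorem gives the conclusion of [10, Theorem 3.1].

**Theorem 3.2.** *Let $\bar x$ be a local weak minimizer and $\phi$ a variation gauge. Let $(A_n)$ approximate $h$ at $x_n=\bar x+t_nz_n$, and suppose that*
$$d(h(\bar x+t_nz_n'),C)=o(t_n^2)\quad\text{for some }(z_n')\text{ with }\|z_n'-z_n\|\to0. \tag{3.1}$$
*Then, for every $T>0$,*
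$$\liminf_{n\to\infty}\sup_{y^*\in\mathcal S_{Y^*}}\Big\{\frac{\langle y^*,h(x_n)-h(\bar x)\rangle-\sigma(y^*)}{t_n^2}-\frac T{t_n}\|A_n^*y^*\|-\phi(y^*)\Big\}\ge0. \tag{3.2}$$

*Proof.* Suppose that the supremum is at most $-\rho<0$ for infinitely many $n$. Put $\epsilon=\rho/10$ and take $\kappa,\delta$ from Definition 3.1. Choose $r\in(0,\min\{R,T\}]$ and $\lambda_0\in(0,1]$ with
$$4\gamma rT\le\epsilon,\qquad 8(1+2T)\sqrt{\lambda_0}\le r,\qquad \lambda_0(2\rho+\kappa+\epsilon)\le\epsilon .$$
Let $\lambda_k=2^{-k}\lambda_0$. Fix $y^\circ=(-u^\circ,0)$ with $u^\circ\in\operatorname{int}L$ and $\|y^\circ\|\le\rho\lambda_0/2$. Define
$$\Gamma_n(s)=t_n^{-2}(h(x_n+t_ns)-C),\qquad \Phi_n(s)=t_n^{-2}(h(x_n)+t_nA_ns-C),$$
$$e_n(s)=t_n^{-2}\big(h(x_n+t_ns)-h(x_n)-t_nA_ns\big).$$
Then $\Gamma_n=\Phi_n+e_n$, and $\Phi_n$ has a convex graph.

Fix one of the above indices $n$, so large that the following hold.

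- We have $t_n\le\delta$, and $x_n+t_nr\mathcal B_X$ lies in $\bar x+\delta\mathcal B_X$ and in the neighborhood on which $\bar x$ is minimal.
- On $r\mathcal B_X$ the map $e_n$ has Lipschitz constant at most $\eta_n+\gamma r\le\epsilon/(2T)$. In particular $\|e_n\|\le\epsilon$ there.
- The point $s_0=z_n'-z_n$ satisfies $\|s_0\|\le r/2$, and some $y_0\in\Gamma_n(s_0)$ satisfies $\|y_0\|\le\rho\lambda_0/2$.

We construct $s_k$ and $y_k\in\Gamma_n(s_k)$ with
$$\|y_k-y^\circ\|\le\rho\lambda_k,\qquad \|s_{k+1}-s_k\|\le(1+2T)\sqrt{\lambda_k}. \tag{3.3}$$
Since $(1+2T)\sum_k\sqrt{\lambda_k}\le r/2$, all points used below stay in $r\mathcal B_X$.

Given $(s_k,y_k)$, write $\lambda=\lambda_k$. Let $W$ be the set of Definition 3.1 for $x=x_n+t_ns_k$ and $\tau=t_n\sqrt\lambda$. Every unit functional has infimum at most $-\rho$ on the convex set $\Phi_n(T\mathcal B_X)+W$. By separation, the closure of this set contains $\rho\mathcal B_Y$. Hence there are $\hat s\in T\mathcal B_X$, $\hat y\in\Phi_n(\hat s)$ and $w\in W$ with
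$$\|\hat y+w-(y^\circ-y_k)/\lambda\|\le\epsilon .$$
Let $x'=x_n+t_ns'$ be the point associated with $w$, and put $y'=y_k+t_n^{-2}(h(x')-h(x))$. Then
$$y'\in\Gamma_n(s'),\qquad\|s'-s_k\|\le\sqrt\lambda,\qquad\|y'-y_k-\lambda w\|\le\epsilon\lambda .$$
The choice of $\lambda_0$ gives $\|y'\|\le\epsilon$. Now set
$$s_{k+1}=(1-\lambda)s'+\lambda\hat s,\qquad y_{k+1}=(1-\lambda)(y'-e_n(s'))+\lambda\hat y+e_n(s_{k+1}).$$
By convexity $y_{k+1}\in\Gamma_n(s_{k+1})$, and $\|s_{k+1}-s'\|\le2T\lambda$. Moreover,
$$\begin{aligned}y_{k+1}-y^\circ={}&(y'-y_k-\lambda w)+\big(\lambda\hat y+\lambda w-y^\circ+y_k\big)\\&-\lambda y'+\lambda e_n(s')+\big(e_n(s_{k+1})-e_n(s')\big).\end{aligned}$$
Each of these five terms has norm at most $\epsilon\lambda$. As $5\epsilon\lambda=\rho\lambda_{k+1}$, this proves (3.3).

The points $s_k$ converge to some $s\in r\mathcal B_X$, and $y^\circ\in\Gamma_n(s)$ by continuity of $e_n$ and closedness of $C$. Thus $x=x_n+t_ns$ is feasible and $f(x)-f(\bar x)\in-t_n^2u^\circ-L\subset-\operatorname{int}L$. This is a contradiction. □

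We next exhibit a gauge that is determined by $h''(\bar x)$.

**Assumption 1.** The map $h$ is $C^2$ near $\bar x$ and $Y$ is Asplund. A separable Hilbert space $H\subset X$ is given, whose norm satisfies $\|u\|\le|u|$. For all $x$ near $\bar x$, the restriction $h'(x):H\to Y$ is strictly singular.

The last requirement is automatic if $Y$ contains no copy of $\ell^2$, or if the operators $h'(x)$ are compact. Put
$$b(u,v)=\tfrac12h''(\bar x)(u,v),\qquad Q(u)=b(u,u),$$
and let $\|b\|$ be the norm of $b$ on $H\times H$. For $v\in H$, the operator $b(v,\cdot):H\to Y$ is the norm limit of $(h'(\bar x+tv)-h'(\bar x))/(2t)$. It is therefore strictly singular. Define
$$\nu(y^*)=\sup_{u\in\mathcal B_H}\langle-y^*,Q(u)\rangle,\qquad \nu_e(y^*)=\sup\ \limsup_{k\to\infty}\langle-y^*,Q(u_k)\rangle,$$
where the second supremum is over all weakly null sequences in $\mathcal B_H$. Both functions are nonnegative.

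Let $M(y^*)$ be the self-adjoint operator on $H$ with $(M(y^*)u,v)=\langle y^*,b(u,v)\rangle$. Its spectral subspace for $(-\infty,-\epsilon)$ is finite dimensional if $\epsilon>\nu_e(y^*)$, because orthonormal sequences are weakly null. It is infinite dimensional if $0\le\epsilon<\nu_e(y^*)$, because finite rank projections send weakly null sequences to norm null ones.

**Lemma 3.3.** *Under Assumption 1, $\nu_e$ is a variation gauge.*

*Proof.* The closed span $Y_0$ of $b(H,H)$ is separable, and hence so is $Y_0^*$. The function $\nu_e$ depends only on the restriction of $y^*$ to $Y_0$, and it is Lipschitz on $Y_0^*$. Fix a sequence $(y_j^*)\subset Y_0^*$ that has every point of $Y_0^*$ as a norm accumulation point. Given $\epsilon$, choose $\delta$ such that, for $\|x-\bar x\|\le\delta$ and $\|u\|\le\delta$, the operator $h'(x)$ is strictly singular on $H$ and
$$\|h(x+u)-h(x)-h'(x)u-Q(u)\|\le\tfrac\epsilon3\|u\|^2 .$$

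Fix such an $x$ and $\tau\in(0,\delta]$. We choose mutually orthogonal $v_1,v_2,\ldots\in\mathcal B_H$ with
$$\langle y_j^*,Q(v_j)\rangle\le-\nu_e(y_j^*)+\tfrac1j,\qquad \|h'(x)v_j\|\le2^{-j}\tfrac{\epsilon\tau}3,\qquad \|b(v_i,v_j)\|\le2^{-i-j}\tfrac\epsilon3\quad(i<j).$$
If $\nu_e(y_j^*)\le1/j$, take $v_j=0$. Otherwise there is an infinite dimensional subspace, orthogonal to $v_1,\dots,v_{j-1}$, whose unit vectors all satisfy the first inequality. By (F1), the operator
$$u\mapsto(h'(x)u,\ b(v_1,u),\dots,b(v_{j-1},u))$$
is not bounded below on that subspace. This provides $v_j$.

Let $W=\operatorname{conv}\{Q(v_j):j\ge1\}\subset\|b\|\mathcal B_Y$. Property 1 follows by approximating $y^*|_{Y_0}$ by a subsequence of $(y_j^*)$. For a finite convex combination $w=\sum\lambda_jQ(v_j)$, put $u=\sum\sqrt{\lambda_j}\,v_j\in\mathcal B_H$. Then $\|h'(x)u\|\le\epsilon\tau/3$ and $\|Q(u)-w\|\le\epsilon/3$. Hence $x'=x+\tau u$ has property 2. □

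## 4. Multipliers for admissible directions

We begin with two results in arbitrary Banach spaces. They do not use Assumption 1.

**Theorem 4.1.** *Let $\bar x$ be a local weak minimizer, $(z,\vec t)$ an admissible pair and $\phi$ a variation gauge. Then there is a sequence $(y_n^*)\subset\mathcal S_{Y^*}$ with*
$$\sigma(y_n^*)=O(t_n^2),\qquad\|(A+t_nB)^*y_n^*\|=o(t_n),\qquad\phi(y_n^*)\to0, \tag{4.1}$$
*every nonzero weak-$*$ accumulation point of which is a multiplier for $(z,\vec t)$.*

*Proof.* Put $A_n=A+t_nB$, $x_n=\bar x+t_nz$ and $q=\frac12h''_{\vec t}(\bar x;z)$. By admissibility there is a sequence $z_n'\to z$ with
$$d\big(h(x_n)+t_nA_n(z_n'-z),\,C\big)=o(t_n^2). \tag{4.2}$$
Together with (2.1), this gives (3.1). Theorem 3.2 with $T=1$ yields unit functionals $y_n^*$ such that
$$a_n:=t_n^{-2}\big(\langle y_n^*,h(x_n)-h(\bar x)\rangle-\sigma(y_n^*)\big)\ge\beta_n+\phi(y_n^*)-o(1),\qquad\beta_n:=t_n^{-1}\|A_n^*y_n^*\|.$$
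On the other hand, (4.2) gives $a_n\le\beta_n\|z_n'-z\|+o(1)$. Hence $\beta_n$, $\phi(y_n^*)$ and $a_n$ tend to $0$.

It follows that $\mu_n^*:=t_n^{-1}A^*y_n^*$ is bounded and $\|\mu_n^*+B^*y_n^*\|\to0$. Expanding $h(x_n)$ in the definition of $a_n$, we obtain
$$t_n^{-2}\sigma(y_n^*)=\langle\mu_n^*,z\rangle+\langle y_n^*,q\rangle+o(1). \tag{4.3}$$
This completes the proof of (4.1).

Let $\bar y^*\neq0$ be an accumulation point and put $\bar\mu^*=-B^*\bar y^*$. Since $A^*y_n^*\to0$ and $\sigma(y_n^*)\to0$, we have $\bar y^*\in\Lambda_{FJ}$. Every $\mu_n^*$ vanishes on $\operatorname{Ker}A$, and therefore so does $\bar\mu^*$. If $y\in C''_{\vec t}(s)$, then for some $s_n\to s$,
$$t_n^{-2}\sigma(y_n^*)\ge\langle\mu_n^*,s_n\rangle+\tfrac12\langle y_n^*,y\rangle-o(1).$$
Comparison with (4.3) gives $\liminf_n\langle y_n^*,B(s-z)+q-\frac12y\rangle\ge0$, and (2.3) follows. □

Taking $\phi=0$ recovers Theorem 2.2, without the estimate on $h$ assumed there. In general, (G) is needed only for sequences with $\phi(y_n^*)\to0$. The next criterion is modeled on the notion of 2-regularity in [4].

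**Corollary 4.2.** *Let $\bar x$ be a local weak minimizer and $(z,\vec t)$ admissible. Suppose that $AX+B(A^{-1}\hat C)+F-\hat C$ has nonempty interior for some finite dimensional subspace $F$. Then $(z,\vec t)$ has a multiplier.*

*Proof.* By Baire's theorem, one of the sets
$$\Delta_k=\operatorname{cl}\big(kA\mathcal B_X+B(k\mathcal B_X\cap A^{-1}\hat C)+k\mathcal B_F-\hat C\big)$$
contains a ball $y_0+\rho\mathcal B_Y$. Take $(y_n^*)$ from Theorem 4.1 with $\phi=0$. If it has no nonzero accumulation point, it is weak-$*$ null. For $s\in k\mathcal B_X\cap A^{-1}\hat C$ we have
$$t_n\langle y_n^*,Bs\rangle\ge-k\|(A+t_nB)^*y_n^*\|-\sigma(y_n^*)=-o(t_n).$$
Hence $\inf_{\Delta_k}y_n^*\ge-o(1)$. But $\inf_{\Delta_k}y_n^*\le\langle y_n^*,y_0\rangle-\rho\to-\rho$, a contradiction. □

The corollary includes the criterion of [10, Theorem 4.8], whose hypotheses are the following.

- The set $AX-\hat C$ has interior points in its closed span $Y_1$.
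- With $\pi:Y\to Y/Y_1$ the quotient map, the set of pairs $(As-c,\pi Bs)$, $s\in X$, $c\in\hat C$, has interior points in $Y_1\times Y/Y_1$.
- Either $Y/Y_1$ or $N=\operatorname{Im}A\cap\operatorname{aff}\hat C$ is finite dimensional.

In the first case, take for $F$ a complement of $Y_1$. In the second, subtracting pairs with equal first components gives $\pi B(A^{-1}N)=Y/Y_1$. Write $A^{-1}N=\operatorname{Ker}A+F_0$ with $\dim F_0<\infty$ and put $F=BF_0$. Then $B\operatorname{Ker}A+F+Y_1=Y$. By the open mapping theorem, $B\operatorname{Ker}A+F+AX-\hat C$ has interior points.

Both (G) and Corollary 4.2 involve the operator $B$, which belongs to a single direction. The following condition uses the second derivative on all of $H$ instead.

**Definition 4.3.** Let $h$ be $C^2$ near $\bar x$. The point $\bar x$ is *non-degenerate of second order on $H$* if there are $c>0$ and finitely many $y_1,\dots,y_l\in Y$ such that
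$$c\|y^*\|\le\|A^*y^*\|+\sigma(y^*)+\nu(y^*)+\max_i|\langle y^*,y_i\rangle|\qquad\text{for all }y^*\in Y^*. \tag{4.4}$$

This is a second-order analogue of the finite codimension conditions of control theory [13]. It holds if $AX+\operatorname{conv}Q(H)+F-C$ has interior points for some finite dimensional $F$. Indeed, by Baire's theorem some set $\operatorname{cl}\big(k(A\mathcal B_X+\operatorname{conv}Q(\mathcal B_H)+\mathcal B_F)-\hat C\big)$ then contains a ball, and taking the infimum of $y^*$ over this set gives (4.4).

It is enough to verify (4.4) for $(g,K)$ in place of $(h,C)$. To see this, let $u_0+\mathcal B_U\subset L$. If $\sigma(u^*,v^*)<\infty$, then $\|u^*\|\le\langle u^*,u_0\rangle$, so all terms involving $u^*$ are controlled by one additional vector $y_i$. In particular, (1.3) implies (4.4).

Theorem 4.1 with $\phi=\nu_e$ makes $\nu_e(y_n^*)$ small, whereas (4.4) involves the larger quantity $\nu$. The next lemma bridges this difference by passing to positive combinations of the $y_n^*$.

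**Lemma 4.4.** *Let Assumption 1 and (4.4) hold. Then no weak-$*$ null sequence $(y_n^*)\subset\mathcal S_{Y^*}$ satisfies $\|A^*y_n^*\|+\sigma(y_n^*)+\nu_e(y_n^*)\to0$.*

*Proof.* Suppose that such a sequence exists. Write (4.4) as $c\|y^*\|\le\vartheta(y^*)+\nu(y^*)$. The function $\vartheta$ is sublinear and $\vartheta(y_n^*)\to0$. The operators $M_n=M(y_n^*)$ have norm at most $\|b\|$ and tend to $0$ in the weak operator topology.

*Step 1: an upper $\ell^2$ estimate.* We select inductively a subsequence, again indexed by $n$, and finite dimensional subspaces $\{0\}=F_0\subset F_1\subset\cdots$ of $H$, with orthogonal projections $P_n$. Given $F_{n-1}$, choose the next term so that
$$\vartheta(y_n^*)\le2^{-n},\qquad\nu_e(y_n^*)<2^{-n},\qquad\|P_{n-1}M_nP_{n-1}\|\le2^{-n}. \tag{4.5}$$
The spectral subspace $E_n$ of $M_n$ for $(-\infty,-2^{-n})$ is finite dimensional. Put $F_n=F_{n-1}+M_nF_{n-1}+E_n$.

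For $u\in\mathcal B_H$, write $u=u_n+d_n+w_n$ with
$$u_n=P_{n-1}u,\qquad d_n=(P_n-P_{n-1})u,\qquad w_n=u-P_nu.$$
Then $\sum_n|d_n|^2\le1$, $(M_nu_n,w_n)=0$ and $w_n\perp E_n$. Consequently
$$(M_nu,u)=(M_nu_n,u_n)+(M_nw_n,w_n)+(M_nd_n,2u-d_n)\ge-2\cdot2^{-n}-2\|b\|\,|d_n|.$$
For finitely supported $\alpha_n\ge0$, condition (4.4) and the Cauchy–Schwarz inequality now give
$$c\Big\|\sum\alpha_ny_n^*\Big\|\le(3+2\|b\|)\Big(\sum\alpha_n^2\Big)^{1/2}.$$
Splitting into positive and negative parts, we obtain such a bound for coefficients of either sign. Thus $Sy=(\langle y_n^*,y\rangle)_n$ defines a bounded operator $S:Y\to\ell^2$.

*Step 2: bounded sums.* For $v\in H$, the operator $Sb(v,\cdot):H\to\ell^2$ is strictly singular, hence compact by (F1). Its adjoint maps the $n$th unit vector to $M_nv$. Therefore $|M_nv|\to0$ for every $v\in H$.

We can thus repeat the selection within the subsequence of Step 1, with new subspaces $F_n$, and with the last inequality of (4.5) strengthened to $\|M_nP_{n-1}\|\le2^{-n}$. The projection of $d_n+w_n$ onto $E_n$ has norm at most $|d_n|$. Hence
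$$(M_nu,u)=(M_nu_n,2u-u_n)+\big(M_n(d_n+w_n),d_n+w_n\big)\ge-3\cdot2^{-n}-\|b\|\,|d_n|^2 .$$
By (4.4), $c\|\sum_{n\in I}y_n^*\|\le4+\|b\|$ for every finite set $I$. By (F2), $Y$ contains a copy of $\ell^1$. This is impossible in an Asplund space. □

We can now prove the main result.

**Theorem 4.5.** *Let Assumption 1 hold, and let $\bar x$ be a local weak minimizer for (P) that is non-degenerate of second order on $H$. Let $z\in X$ and $\vec t$ satisfy $h''(\bar x)(z,z)\in C''_{\vec t}(z)$; the case $z=0$ is allowed. Then there are $\bar y^*\in\Lambda_{FJ}$ and $\bar\mu^*\in(\operatorname{Ker}A)^\perp$ satisfying (2.2), (2.3) and the Legendre condition*
$$\langle\bar y^*,w\rangle\ge0\quad\text{whenever }u_k\rightharpoonup0\text{ in }H\text{ and }h''(\bar x)(u_k,u_k)\rightharpoonup w\text{ in }Y. \tag{4.6}$$
*If $Y$ is reflexive, then $\nu_e(\bar y^*)=0$. In other words, the Hessian of the Lagrangian on $H$ has nonnegative essential spectrum.*

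*Proof.* By Lemma 3.3 we may apply Theorem 4.1 with $\phi=\nu_e$. By (4.1) and Lemma 4.4, the resulting sequence $(y_n^*)$ is not weak-$*$ null. It therefore has a nonzero accumulation point $\bar y^*$, which is a multiplier for $(z,\vec t)$.

For $(u_k)$ and $w$ as in (4.6),
$$\langle y_n^*,w\rangle\ge-2\nu_e(y_n^*)\sup_k|u_k|^2\to0 .$$
This proves (4.6). If $Y$ is reflexive, every bounded sequence $Q(u_k)$ has a weakly convergent subsequence, so (4.6) gives $\nu_e(\bar y^*)=0$. □

When $H=X$, the theorem applies at every point at which a second-order test can have any content. This is the meaning of the following converse, which holds for every Banach space $Y$.

**Theorem 4.6.** *Let $X=H$ be a Hilbert space, let $h$ be $C^2$ near $\bar x$, and suppose that $\bar x$ is not non-degenerate of second order on $X$.*

1. *There is a $C^2$ map $\delta h=(\delta f,\delta g)$, vanishing at $\bar x$ together with its first two derivatives, such that $\bar x$ is a strict local minimizer for the problem with data $f+\delta f$, $g+\delta g$.*
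2. *If $Y$ is separable, then (G) fails for every $z$ and every $\vec t$.*

*Proof.* By hypothesis, for any finitely many vectors $y_i$ the right-hand side of (4.4) has infimum $0$ on $\mathcal S_{Y^*}$.

1\. Assume $\bar x=0$ and put
$$\omega(r)=\sup_{0<|x|\le r}\frac{\|h(x)-h(0)-Ax-Q(x)\|}{|x|^2},\qquad r_j=2^{-j},\qquad\theta_j=2\omega(r_j)+6r_j .$$
Then $\theta_j\to0$. Fix $j_0\ge1$ with $\theta_j\le1$ for $j\ge j_0$. We define $y_j^*$, $\hat y_j$, $y_j$ recursively, starting from zero for $j=j_0-1$. Choose a unit functional $y_j^*$ with
$$\|A^*y_j^*\|+\sigma(y_j^*)+\nu(y_j^*)+\max\{|\langle y_j^*,\hat y_{j-1}\rangle|,\ |\langle y_j^*,y_{j-1}\rangle|\}\le r_j^3 .$$
Choose $\hat y_j\in2\mathcal B_Y$ with $\langle y_j^*,\hat y_j\rangle=1$, and put $y_j=\hat y_j-\langle y_{j-1}^*,\hat y_j\rangle\hat y_{j-1}$. Then
$$\|y_j\|\le6,\qquad\langle y_j^*,y_j\rangle\ge\tfrac12,\qquad\langle y_j^*,y_{j+1}\rangle=0 .$$

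Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[\frac12,1]$ and equal to $0$ outside $(\frac14,2)$. Define
$$\delta h(x)=\sum_{j\ge j_0}\theta_jr_j^2\,\chi(|x|/r_j)\,y_j .$$
At most three terms are nonzero at any point. The $k$th derivative of the $j$th term is $O(\theta_jr_j^{2-k})$ for $k=0,1,2$. So $\delta h$ is $C^2$, and it vanishes at $0$ together with its first two derivatives.

If $j>j_0$ and $r_j/2\le|x|\le r_j$, only the terms with indices $j-1$, $j$, $j+1$ contribute. Hence
$$\langle y_j^*,h(x)+\delta h(x)-h(0)\rangle-\sigma(y_j^*)\ge-r_j^3-\omega(r_j)r_j^2+\tfrac12\theta_jr_j^2-r_j^3=r_j^3>0 .$$
Thus $h(x)+\delta h(x)\notin C$ for all small $x\ne0$, which proves the claim.

2\. Let $(y_i)$ be dense in $Y$. Choose unit functionals $y_n^*$ for which the right-hand side of (4.4), formed with $y_1,\dots,y_n$, is at most $t_n^2$. Then $(y_n^*)$ is weak-$*$ null. The operators $M_n'=M(y_n^*)+t_n^2I$ are uniformly bounded and positive semidefinite, and $(M_n'z,z)\to0$. Hence $|M_n'z|^2\le\|M_n'\|(M_n'z,z)\to0$. It follows that $\|B^*y_n^*\|=2|M(y_n^*)z|\to0$, so this sequence violates (G). □

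In particular, for $X=H$ and separable $Y$, condition (G) in a single direction already implies (4.4). Under Assumption 1, Theorem 4.5 then has a weaker hypothesis and a stronger conclusion than Theorem 2.2.

## 5. The scalar mathematical programming problem

Consider
$$(MP)\qquad\min f(x)\quad\text{s.t.}\quad g_i(x)\le0\ \ (i=1,\dots,m),\qquad G(x)=0,$$
with $C^2$ data on a separable Hilbert space $X$, where $G$ takes values in a Banach space $\hat V$. For $y^*=(\alpha,\lambda,v^*)$, let $\mathcal L''=\langle y^*,h''(\bar x)\rangle$ be the Hessian of the Lagrangian. The finitely many scalar components of $y^*$ can be absorbed into the last term of (4.4). Therefore (4.4) holds with $H=X$ as soon as there are $c>0$ and $v_1,\dots,v_l\in\hat V$ with
$$c\|v^*\|\le\|G'(\bar x)^*v^*\|+\sup_{|u|\le1}\langle-v^*,G''(\bar x)(u,u)\rangle+\max_i|\langle v^*,v_i\rangle|\qquad\text{for all }v^*. \tag{5.1}$$

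**Corollary 5.1.** *Let $\bar x$ be a local minimizer for (MP) at which (5.1) holds. Suppose that $\hat V$ is Asplund and that $G'(x)$ is strictly singular for all $x$ near $\bar x$. Let $z$ be a critical direction with $\mathcal L''(z,z)\le0$ for all $y^*\in\Lambda_{FJ}$. Then some $\bar y^*\in\Lambda_{FJ}$ satisfies (4.6) and*
$$\mathcal L''(z,z)=0,\qquad\mathcal L''(z,s)\ge0\quad\text{for all critical }s. \tag{5.2}$$

*Proof.* By [10, §5], for every critical $s$ the set $C''_{\vec t}(s)$ is the polar cone of $\Lambda_{FJ}\cup\{0\}$. So Theorem 4.5 applies. Conditions (2.2) and (2.3) with $y=0$ give $\mathcal L''(z,s)\ge\frac12\mathcal L''(z,z)$ for all critical $s$. Taking $s=0$ and $s=z$ shows that $\mathcal L''(z,z)=0$, and (5.2) follows. □

Let us compare this with [10] when $\hat V$ is separable, infinite dimensional, and contains no copy of $\ell^2$. No operator maps a Hilbert space onto $\hat V/F$ with $\dim F<\infty$, since $\hat V$ would then be isomorphic to a Hilbert space. Hence the adjoint of any operator $X\to\hat V$ takes arbitrarily small values on unit functionals that annihilate a prescribed finite set.

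Testing with $y^*=(0,0,v^*)$ shows that (G) always fails, and that (3.2) with $\phi=0$ holds whether or not $\bar x$ is optimal. For the same reason, $G$ is nowhere metrically regular and is 2-regular in no direction. Corollary 5.1 nevertheless remains informative.

**Example 5.1.** Let $X=\mathbb R^2\times L^2(0,1)$. Let $(\varepsilon_j)$ be the Rademacher functions, and put $\Theta(u)=(\int_0^1u^2\varepsilon_j)_{j\ge1}\in c_0$. Consider
$$\min\ -\xi_1^2+\|u\|^2+\varrho_0(\xi,u)\quad\text{s.t.}\quad\xi_1\xi_2+\varrho_1(\xi,u)=0,\qquad\Theta(u)+\varrho_2(\xi,u)=0 .$$
The $\varrho_i$ are arbitrary $C^2$ maps that vanish at $0$ together with their first two derivatives. Write multipliers as $(\alpha,\beta,v^*)$ with $v^*\in\ell^1$.

For $N\ge1$, the Riesz product $p=\prod_{j\le N}(1-\operatorname{sign}(v_j^*)\varepsilon_j)$ is a probability density. The unit vectors $u_k=\sqrt p\,\varepsilon_k$ are weakly null, $\Theta(u_k)$ does not depend on $k$, and
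$$\langle v^*,\Theta(u_k)\rangle=-\sum_{j\le N}|v_j^*| .$$
Letting $N\to\infty$ shows that (5.1) holds. Take $z=(1,0,0)$, for which $\mathcal L''(z,z)=-2\alpha\le0$. All directions are critical, so (5.2) forces $\alpha=\beta=0$. Then (4.6) forces $v^*=0$. Hence $0$ is not a local minimizer, whatever the $\varrho_i$ are.

For this $z$, the multipliers $(0,0,v^*)$ satisfy (5.2) and the multiplier $(1,0,0)$ satisfies (4.6). The conclusion comes from requiring both conditions of one multiplier.

We finally show that strict singularity cannot be dropped. The category argument in the proof is in the spirit of Smale's version of Sard's theorem [17].

**Theorem 5.2.** *For a Banach space $\hat V$ with separable dual, the following are equivalent.*

1. *$\hat V$ contains no copy of $\ell^2$.*
2. *Whenever $\bar x$ is a local minimizer of a $C^2$ problem $\min\{f(x):G(x)=0\}$ with $G:\ell^2\to\hat V$, and (5.1) holds, every admissible pair $(z,\vec t)$ with $|z|=1$ has a multiplier.*

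*If assertion 1 fails, there is a counterexample to assertion 2 with polynomial data of degree at most four.*

*Proof.* Theorem 4.5 shows that 1 implies 2. Suppose now that $\hat V$ contains a copy of $\ell^2$. Take a bounded operator $J:\ell^2\times\ell^2\to\hat V$ with $\|J(a,a')\|\ge|a|+|a'|$. Let $y_k=(\alpha_k,v_k)$ be a dense sequence in the unit ball of $Y=\mathbb R\times\hat V$, arranged so that $y_{2k}=-y_{2k-1}$. For a parameter $\xi\in\ell^2$, define
$$f(x)=\sum_k\alpha_kx_k^2,\qquad G(x)=\sum_kx_k^2v_k+J(|x|^2x,\ |x|^4\xi).$$

At $\bar x=0$ we have $A=0$ and $Q(x)=\sum x_k^2y_k$, and (5.1) holds by density. Choose a unit vector $z$ with $z_{2k}=z_{2k-1}\ne0$ for all $k$. Then $Q(z)=0$, so $(z,\vec t)$ is admissible. Since $(\operatorname{Ker}A)^\perp=\{0\}$, equation (2.2) says that $z_k\langle\bar y^*,y_k\rangle=0$ for all $k$. This forces $\bar y^*=0$, so there is no multiplier. It remains to choose $\xi$ so that $0$ is the only feasible point.

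For $x\ne0$, the equation $G(x)=0$ reads
$$J(x/|x|^2,\ \xi)=-\Psi(x),\qquad\Psi(x):=|x|^{-4}\sum_kx_k^2v_k . \tag{5.3}$$
The map $\Psi$ is $C^1$. Its derivatives are compact, because $u\mapsto\sum x_ku_kv_k$ is a norm limit of finite rank operators.

Fix $x^0\ne0$ and put $\epsilon=1/(4|x^0|^2)$. Choose a finite rank orthogonal projection $P$ with $\|\Psi'(x^0)(I-P)\|\le\epsilon/2$. Choose an open ball $N$ around $x^0$, of radius at most $|x^0|/2$, on which $\|\Psi'(x)-\Psi'(x^0)\|\le\epsilon/2$. For $x,x'\in N$ we have
$$\Big|\frac x{|x|^2}-\frac{x'}{|x'|^2}\Big|=\frac{|x-x'|}{|x|\,|x'|}\ge\epsilon|x-x'| .$$
If $(x,\xi)$ and $(x',\xi')$ both solve (5.3), it follows that
$$\epsilon|x-x'|+|\xi-\xi'|\le\|\Psi(x)-\Psi(x')\|\le\epsilon|x-x'|+\|\Psi'(x^0)\|\,|P(x-x')| .$$
Thus $|\xi-\xi'|\le\|\Psi'(x^0)\|\,|Px-Px'|$.

The set $PN$ is totally bounded. So the parameters $\xi$ for which (5.3) has a solution in $N$ form a totally bounded, hence nowhere dense, subset of $\ell^2$. Countably many such balls $N$ cover $\ell^2\setminus\{0\}$. By Baire's theorem, there is a $\xi$ for which (5.3) has no solution. □
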